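\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title[Hedging and the odds against a strict equilibrium]{Hedging and the odds against a strict equilibrium:\\ a short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cohen, H\'eliou and Mertikopoulos proved that the hedge algorithm converges exponentially fast to a strict Nash equilibrium in three settings: locally with exact payoffs, locally with high probability under noise, and almost surely from every starting point if the equilibrium is globally strict. We give one short proof of all three statements, under the original hypotheses. It follows a single number, the odds that the players jointly fail to play the equilibrium. The logarithm of these odds has uniformly negative drift, so a Taylor bound and a maximal inequality give convergence and its rate together. The global theorem needs no recurrence argument and does not depend on the local one.
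\end{abstract}

\maketitle

\section{Introduction}

When the players of a finite game all learn by exponential weights, why does a strict Nash equilibrium attract them exponentially fast, even if their observations are noisy? And does convergence from afar need a different explanation from convergence nearby?

Cohen, H\'eliou and Mertikopoulos \cite{CHM16} showed that, with step-sizes $\gamma_t$, the distance to equilibrium is $O(e^{-a(\gamma_1+\dots+\gamma_t)})$. Their result has a deterministic local part, a stochastic local part and a stochastic global part (Theorems 2, 4 and 6 of \cite{CHM16}). For the local parts, they control each score difference separately, take a union bound, and translate between scores and strategies. The global part needs a second method. A Fenchel-coupling inequality for the Kullback--Leibler (KL) divergence, combined with martingale limit theorems, shows that play returns to every neighborhood of the equilibrium. The local analysis is then restarted at these returns until play is trapped, and a law of large numbers gives the rate.

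We replace both methods by one. Let $p$ be the probability that \emph{all} players choose their equilibrium action, and let $R=(1-p)/p$ be the odds against this event. The KL divergence from the equilibrium is $\log(1+R)$. Its drift vanishes at the equilibrium, which is why \cite{CHM16} uses it only to prove recurrence. We delete the $1$ and use $\log R$. This divides the drift by $1-p$, and strictness makes the quotient uniformly negative. The second-order term stays bounded, because $\log R$ is still the logarithm of a sum of exponentials, now indexed by the non-equilibrium \emph{profiles}.

The saving is largest for the global theorem, where the recurrence argument, the restarts and the limit theorems all disappear. The local theorems had short proofs already, and here they need no apparatus of their own.

\subsection*{Related work}
The local results reappear in \cite{CHM17}. They were extended to other regularizers and feedback models by Giannou et al.\ \cite{GVM21}, and to sets of profiles by Boone and Mertikopoulos \cite{BM23}. For exact payoffs, Hirota \cite{Hir26} certifies larger basins of attraction by following the smallest log-ratio of each player. Global convergence to variationally stable equilibria is proved by Mertikopoulos and Zhou \cite{MZ19} with the Fenchel coupling and stochastic approximation. Mertikopoulos et al.\ \cite{MHC24} develop a general theory of energy functions on the score space; as we recall it, a log-sum-exp of unilateral score differences serves there as a local energy. We have not found the argument below in this literature.

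Its ingredients have precedents. Relative scores, and the use of a maximal inequality followed by an induction to keep play near the equilibrium, come from \cite{CHM16}. Our Taylor bound is Hoeffding's lemma \cite{Hoe63}, applied as in the usual regret analysis of exponential weights \cite{CBL06}. Posterior log-odds are a classical potential in feedback coding \cite{Bur76}. Finally, when each player has two actions, $\log R$ is the smoothed margin of the logistic loss \cite{LL20,JT21}, whose smoothness and non-vanishing gradient are exploited by Ji and Telgarsky \cite{JT21}. Our contribution is the observation that the log-odds of the joint profile turn both strictness conditions into a constant drift.

\subsection*{Organization of the paper}
Sections \ref{sec:prelims} and \ref{sec:hedge} set up the game and the algorithm. Section \ref{sec:results} states the three theorems and then proves them, and Section \ref{sec:conclusions} concludes. Appendix \ref{app:aux}, on which the theorems do not depend, identifies the exact exponent.

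\section{Preliminaries}
\label{sec:prelims}

Each player $i=1,\dots,N$ has a finite action set $\mathcal S_i$ and a payoff function $u_i$ on $\mathcal S=\prod_i\mathcal S_i$; we exclude the trivial case $|\mathcal S|=1$. Payoffs extend multilinearly to the space $\X=\prod_i\Delta(\mathcal S_i)$ of mixed profiles, and the payoff vector $v(x)$ has entries $v_{is_i}(x)=u_i(s_i;x_{-i})$. The pairing $\langle\cdot,\cdot\rangle$ and the $L^1$ norm $\|\cdot\|$ sum over all players and actions. We identify each pure profile $s$ with the corresponding vertex of $\X$. It is played with probability $p_s(x)=\prod_i x_{is_i}$, and $x=\sum_s p_s(x)\,s$.

A pure profile $x^*=s^*$ is a \emph{strict equilibrium} if
\[
\delta:=\min_i\,\min_{s_i\neq s_i^*}\,[u_i(s^*)-u_i(s_i;s^*_{-i})]>0.
\]
As in \cite{CHM16}, a profile $x^*$ is \emph{globally strict} if, for some $c>0$,
\begin{equation}
\label{eq:global}
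\langle v(x),x-x^*\rangle\le-\tfrac c2\|x-x^*\|\qquad\text{for all }x\in\X.
\end{equation}
Such a profile is a strict equilibrium: taking $x_{-i}=x^*_{-i}$ shows that $x_i^*$ is the unique maximizer of a linear function on a simplex, and so is a vertex.

Fix a strict equilibrium $x^*=s^*$ and write $p=p_{s^*}$. The \emph{odds against} $x^*$ are
\[
R(x)=\frac{1-p(x)}{p(x)}=\sum_{s\ne s^*}\frac{p_s(x)}{p(x)},
\]
with $R=\infty$ where $p=0$. They control the distance to equilibrium:
\begin{equation}
\label{eq:sandwich}
1-p(x)\le\tfrac12\|x-x^*\|\le R(x).
\end{equation}
Indeed, the middle term is $\sum_i(1-x_{is_i^*})$. This is at least $1-p$ by the union bound, and at most $-\sum_i\log x_{is_i^*}=\log(1+R)\le R$.

Fix also $a\in(0,\delta)$, for example $a=\delta/2$. For every $s\neq s^*$ we have $\langle v(x^*),s-x^*\rangle\le-\delta$, since each deviating player contributes at most $-\delta$ and the others contribute $0$. By \eqref{eq:sandwich} and the continuity of $v$, there is therefore an $r>0$ such that
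\begin{equation}
\label{eq:local}
R(x)\le r\quad\Longrightarrow\quad\langle v(x),s-x^*\rangle\le-a\ \text{ for all }s\ne s^*.
\end{equation}
For every $\rho>0$, the set $\{R\le\rho\}=\{p\ge1/(1+\rho)\}$ is a neighborhood of $x^*$ in $\X$.

\section{Learning via hedging}
\label{sec:hedge}

The hedge algorithm \cite{FS99} starts from a score vector $y(0)$ and uses deterministic step-sizes $\gamma_t>0$:
\begin{equation}
\label{eq:hedge}
\tag{HEDGE}
x_{is_i}(t)=\frac{\exp y_{is_i}(t)}{\sum_{s_i'\in\mathcal S_i}\exp y_{is_i'}(t)},
\qquad
y(t)=y(t-1)+\gamma_t\hat v(t).
\end{equation}
Thus $x(t)$ is the profile after $t$ updates, written $x(t+1)$ in the proofs of \cite{CHM16}. It is fully mixed, so $0<R(x(t))<\infty$.

With \emph{perfect feedback}, $\hat v(t)=v(x(t-1))$. With \emph{noisy feedback}, the players independently draw a pure profile $s(t)$ from $x(t-1)$ and observe $\hat v(t)=v(s(t))+\xi(t)$. Writing $\F_t$ for the history of $x(0),\dots,x(t)$, we make the two hypotheses of \cite{CHM16}:
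\[
\E[\xi(t)\mid\F_{t-1}]=0,\qquad\E[\|\xi(t)\|_\infty^2\mid\F_{t-1}]\le\sigma^2.
\]
We use only their consequences
\begin{equation}
\label{eq:feedback}
\E[\hat v(t)\mid\F_{t-1}]=v(x(t-1)),\qquad\E\|\hat v(t)\|_\infty^2\le L^2,
\end{equation}
where $L=\sigma+\max_{i,s}|u_i(s)|$.

\section{Analysis and results}
\label{sec:results}

\subsection{Statement of the results}
Let $x^*$ be a strict equilibrium, let $a$ and $r$ be as in \eqref{eq:local}, and set
\[
R_t=R(x(t)),\qquad\theta_t=\sum_{j=1}^t\gamma_j,\qquad\Gamma=\sum_{j=1}^\infty\gamma_j^2.
\]
The next three statements are Theorems 2, 4 and 6 of \cite{CHM16}, with explicit constants. In each of them, the bound implies $x(t)\to x^*$ when $\sum_t\gamma_t=\infty$.

\begin{theorem}
\label{thm:det}
Under perfect feedback and arbitrary step-sizes, if $R_0\le r$, then
\[
\|x(t)-x^*\|\le2R_0\,e^{-a\theta_t}\quad\text{for all }t.
\]
\end{theorem}

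Noise calls for small steps, but the admissible starting points depend neither on the noise nor on the confidence level.

\begin{theorem}
\label{thm:local}
Let $\varepsilon>0$. Under noisy feedback, if $R_0\le r/e$ and $\Gamma\le\varepsilon/(20N^2L^2)$, then
\[
\Prob\big(\|x(t)-x^*\|\le2R_0\,e^{1-a\theta_t}\text{ for all }t\big)\ge1-\varepsilon.
\]
\end{theorem}

For a globally strict equilibrium, neither $R_0$ nor $\Gamma$ has to be small.

\begin{theorem}
\label{thm:global}
Let $x^*$ satisfy \eqref{eq:global}. Under noisy feedback with $\Gamma<\infty$, and from any initialization, there is an almost surely finite random variable $B$ such that
\[
\|x(t)-x^*\|\le2R_0\,e^{B-c\theta_t}\quad\text{for all }t.
\]
\end{theorem}

\begin{corollary}
A constant step-size $\gamma$ gives the rate $O(e^{-a\gamma t})$ in Theorem \ref{thm:det}. If $\gamma_t=\gamma/t^\beta$ with $\beta\in(1/2,1)$, then $\theta_t\ge\gamma(t^{1-\beta}-1)/(1-\beta)$, so the bound of Theorem \ref{thm:local} is $O\big(\exp(-\frac{a\gamma}{1-\beta}t^{1-\beta})\big)$. The same holds in Theorem \ref{thm:global} with $c$ in place of $a$.
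\end{corollary}

\begin{remark}
Lemma \ref{lem:drift} below bounds the tail of $B$, so Theorem \ref{thm:global} is also a finite-time guarantee. For bounded step-sizes with $\theta_t\to\infty$, all the exponents above can be raised to $\delta$ at the cost of a different prefactor, and no further (Appendix \ref{app:aux}).
\end{remark}

\begin{remark}
Global strictness does not give individual score differences a negative drift. Take two players with actions $*$, heads and tails. Action $*$ pays $0$ and the others pay $-1$. If both players avoid $*$, they also play matching pennies for a stake of $2$. For $x^*=(*,*)$ we get $\langle v(x),x-x^*\rangle=u_1(x)+u_2(x)=-\frac12\|x-x^*\|$, so \eqref{eq:global} holds. Yet heads and tails each beat $*$ against some opposing action. This is why we take the odds of the joint profile.
\end{remark}

\subsection{Proofs}
Under \eqref{eq:hedge}, $p_s(x)/p(x)=\exp\langle y,s-x^*\rangle$. Round $t$ therefore multiplies this ratio by $e^{\gamma_th_t(s)}$, where
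\[
h_t(s)=\langle\hat v(t),s-x^*\rangle.
\]
In particular, $h_t(s)$ is determined by $x(t-1)$ and $x(t)$, so it is $\F_t$-measurable. Summing over $s\neq s^*$ gives the basic identity
\begin{equation}
\label{eq:identity}
R_t=R_{t-1}\sum_{s\ne s^*}\mu_t(s)\,e^{\gamma_th_t(s)},
\qquad
\mu_t(s)=\frac{p_s(x(t-1))}{1-p(x(t-1))}.
\end{equation}
Here $\mu_t$ is a probability distribution: the law of play in round $t$, given that somebody deviates from $s^*$.

\begin{proof}[Proof of Theorem \ref{thm:det}]
If $R_{t-1}\le r$, then $h_t(s)\le-a$ for all $s\ne s^*$ by \eqref{eq:local}, so \eqref{eq:identity} gives $R_t\le e^{-a\gamma_t}R_{t-1}\le r$. By induction, $R_t\le R_0e^{-a\theta_t}$. Now apply \eqref{eq:sandwich}.
\end{proof}

Under noise we take logarithms in \eqref{eq:identity}. With $x=x(t-1)$, the resulting drift is
\begin{equation}
\label{eq:drift}
d_t:=\sum_{s\ne s^*}\mu_t(s)\,\langle v(x),s-x^*\rangle
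=\frac{\langle v(x),x-x^*\rangle}{1-p(x)}.
\end{equation}
The two expressions agree because $x-x^*=\sum_{s\ne s^*}p_s(x)(s-x^*)$.

\begin{lemma}
\label{lem:drift}
Assume \eqref{eq:feedback} and $\Gamma<\infty$. There is a random variable $B\ge0$, with $\Prob(B>\lambda)\le20N^2L^2\Gamma/\lambda$ for every $\lambda\ge1$, such that
\begin{equation}
\label{eq:main}
\log R_t\le\log R_0+\sum_{j=1}^t\gamma_jd_j+B\qquad\text{for all }t.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_t=2N\|\hat v(t)\|_\infty$ and $g_t=\sum_{s\ne s^*}\mu_t(s)h_t(s)$. Both $|h_t(s)|$ and $|g_t|$ are at most $H_t$. Since $\mu_t$ is $\F_{t-1}$-measurable, \eqref{eq:feedback} gives $\E[g_t\mid\F_{t-1}]=d_t$.

The function $f(\gamma)=\log\sum_{s\ne s^*}\mu_t(s)e^{\gamma h_t(s)}$ has $f(0)=0$ and $f'(0)=g_t$. Its second derivative is the variance of $h_t$ under the distribution proportional to $\mu_te^{\gamma h_t}$, so $f''\le H_t^2$. By \eqref{eq:identity} and Taylor's theorem,
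\[
\log R_t-\log R_{t-1}=f(\gamma_t)\le\gamma_tg_t+\tfrac12\gamma_t^2H_t^2.
\]
Summing gives \eqref{eq:main} with $B=\sup_t|M_t|+Q$, where
\[
M_t=\sum_{j=1}^t\gamma_j(g_j-d_j),\qquad Q=\frac12\sum_{j=1}^\infty\gamma_j^2H_j^2.
\]

Put $K=4N^2L^2\Gamma$, so that $\E Q\le K/2$. The process $M_t$ is a martingale, and orthogonality of its increments gives $\E M_t^2\le\sum_j\gamma_j^2\,\E g_j^2\le K$. Doob's maximal inequality \cite[Chapter 2]{HH80} states that $\Prob(\sup_t|M_t|>m)\le\sup_t\E M_t^2/m^2$ for $m>0$. Together with Markov's inequality, it yields, for $\lambda\ge1$,
\[
\Prob(B>\lambda)\le\Prob\big(\sup\nolimits_t|M_t|>\tfrac\lambda2\big)+\Prob\big(Q>\tfrac\lambda2\big)
\le\frac{4K}{\lambda^2}+\frac K\lambda\le\frac{5K}\lambda.\qedhere
\]
\end{proof}

Each stochastic theorem now follows from one of the two expressions in \eqref{eq:drift}.

\begin{proof}[Proof of Theorem \ref{thm:local}]
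The event $B\le1$ has probability at least $1-\varepsilon$, and we work on it. If $R_0,\dots,R_{t-1}\le r$, then $d_1,\dots,d_t\le-a$ by \eqref{eq:local} and the first expression in \eqref{eq:drift}. Hence \eqref{eq:main} gives $R_t\le R_0e^{1-a\theta_t}\le r$. By induction this holds for every $t$. Now apply \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By \eqref{eq:global} and \eqref{eq:sandwich}, $\langle v(x),x-x^*\rangle\le-c\,(1-p(x))$ for all $x$, so $d_t\le-c$ for all $t$ by the second expression in \eqref{eq:drift}. Hence \eqref{eq:main} gives $R_t\le R_0e^{B-c\theta_t}$, and $B$ is almost surely finite by its tail bound. Now apply \eqref{eq:sandwich}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The three convergence theorems of \cite{CHM16} have a common cause. Given that somebody deviates from equilibrium, the deviations lose at least a fixed amount in total on average, and hedging subtracts this loss from the log-odds of deviating. This holds near a strict equilibrium, and everywhere if the equilibrium is globally strict.

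The identity \eqref{eq:identity} is special to exponential weights, so we do not recover the results of \cite{GVM21,BM23} for other regularizers. It would be interesting to know whether their Fenchel couplings can also be transformed to have uniformly negative drift and bounded curvature.

\appendix
\section{Auxiliary results}
\label{app:aux}

The discussion in \cite{CHM16} names the payoff gap $\delta$ as the local exponent, and every smaller number as a global one. For bounded step-sizes, the exponent is exactly $\delta$ in both cases.

\begin{proposition}
Suppose that $\sup_t\gamma_t<\infty$ and $\theta_t\to\infty$, and that feedback is either perfect, or noisy with $\Gamma<\infty$. Let $b>0$. Almost surely on the event $\|x(t)-x^*\|=O(e^{-b\theta_t})$, the sequence $e^{\delta\theta_t}\|x(t)-x^*\|$ has a finite positive limit.
\end{proposition}

\begin{proof}
Fix $i$ and $s_i\ne s_i^*$. Let $w=(s_i;s^*_{-i})-x^*$ and $\delta_{is_i}=-\langle v(x^*),w\rangle$. By \eqref{eq:hedge},
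\begin{align*}
\log\frac{x_{is_i}(t)}{x_{is_i^*}(t)}+\delta_{is_i}\theta_t
=\langle y(0),w\rangle
&+\sum_{j=1}^t\gamma_j\langle\hat v(j)-v(x(j-1)),w\rangle\\
&+\sum_{j=1}^t\gamma_j\langle v(x(j-1))-v(x^*),w\rangle.
\end{align*}
The first sum is zero or an $L^2$-bounded martingale, and such martingales converge almost surely \cite[Chapter 2]{HH80}. The second converges absolutely on the given event, because $v$ is Lipschitz on $\X$ and
\[
\sum_j\gamma_je^{-b\theta_{j-1}}\le e^{b\sup_t\gamma_t}\int_0^\infty e^{-b\theta}\,d\theta<\infty.
\]
Since $x_{is_i^*}(t)\to1$, each $e^{\delta_{is_i}\theta_t}x_{is_i}(t)$ has a finite positive limit. The claim follows because $\|x-x^*\|=2\sum_i\sum_{s_i\ne s_i^*}x_{is_i}$ and $\delta$ is the smallest $\delta_{is_i}$.
\end{proof}

\end{document}
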